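# A Tight Memory–Regret Trade-off for Non-Stationary Linear Bandits: When Drift Costs as Much as Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems that choose among changing options usually log the chosen option and its outcome, and discard the rest. We determine what this costs in non-stationary linear bandits with round-specific decision sets. If $V$ bounds the variation of the mean rewards, the misspecification reduction of Hu, Yao, Zhang and Zhou (2026) gives dynamic regret $\widetilde O(d\sqrt T+d^{5/6}T^{2/3}V^{1/3})$, while the known lower bound has $d^{2/3}$ in place of $d^{5/6}$. We show that, under this budget, the gap is the price of memory. For policies that keep all past actions and rewards plus $M$ further bits, the minimax dynamic regret is
$$
\min\Big\{T,\ d\sqrt T+d^{2/3}\Big(1+\frac{d}{\ln(M+T)}\Big)^{1/6}T^{2/3}V^{1/3}\Big\}
$$
up to a factor $O(\sqrt{\ln T})$. Thus the exponent $5/6$ is optimal for policies with polynomial memory, whatever their running time, and reaching $2/3$ takes $\exp(\widetilde\Theta(d))$ bits.

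## 1. Introduction

An ad server scores many eligible ads, displays one, and records that ad and the user's response. Most linear-bandit algorithms behave in the same way. They examine the current decision set in full, but only the played action and its reward affect later rounds. When the reward parameter is fixed, this suffices for near-optimal worst-case regret on general decision sets. We ask whether it still suffices when the parameter drifts.

In round $t$ of a non-stationary linear bandit, the learner picks $a_t$ from a set $\mathcal A_t\subseteq\mathbb R^d$ and earns mean reward $\langle a_t,\theta_t\rangle$. For the path length $P_T=\sum_t\|\theta_{t+1}-\theta_t\|_2$, Cheung et al. (2022) prove the dynamic-regret lower bound $\Omega(d^{2/3}T^{2/3}P_T^{1/3})$. The guarantee for restarted LinUCB scales as $T^{3/4}P_T^{1/4}$ (Zhao et al. 2021).

Hu et al. (2026) obtain $\widetilde O(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ for adaptive non-anticipating decision sets by treating drift as misspecification. If one parameter predicts all mean rewards on a block of $n$ rounds to within $\varepsilon$, their Lemma 1 bounds the block regret by $\widetilde O(d\sqrt n+\sqrt d\,n\varepsilon)$. The factor $\sqrt d$ produces the extra $d^{1/6}$.

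Their proof uses $P_T$ only to bound how much the mean rewards of feasible actions move. It therefore gives the same guarantee for the *reward variation*
$$
V_T=\sum_{t<T}\max_{a\in\mathcal A}|\langle a,\theta_{t+1}-\theta_t\rangle|,
$$
where $\mathcal A$ is any fixed catalog containing all decision sets. The learner need not know $\mathcal A$. This is the variation budget of Besbes et al. (2014), and $V_T\le P_T$ for actions in the unit ball.

**Our contributions.** We determine how far both guarantees can be improved. An $M$-bit policy has unlimited computation, sees the whole current decision set, and recalls all its past actions and rewards exactly. Beyond that, it carries $M$ bits between rounds. The algorithm of Hu et al. has $M=0$. Define
$$
\kappa_M:=\sqrt{1+d/\ln(M+T)} .
$$
Theorems 1 and 2 establish the following rates, truncated at $T$, to within a factor $O(\sqrt{\ln T})$.

- **One misspecified block.** If rewards are exactly linear in each round and within $\varepsilon$ of one fixed linear model, the minimax regret of $M$-bit policies is $d\sqrt T+\kappa_MT\varepsilon$. The block lemma of Hu et al. is therefore optimal for polynomial memory.
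- **A variation budget.** If $V_T\le V$, the minimax regret is $d\sqrt T+\kappa_M^{1/3}d^{2/3}T^{2/3}V^{1/3}$. For example, let $T=d^3$, $V=1$ and $0<\alpha\le1/6$. To replace $d^{5/6}$ by $d^{5/6-\alpha}$, it is necessary and sufficient to have $\exp(\widetilde\Theta(d^{6\alpha}))$ bits.

The lower bound hides a persistent vector in the coordinates that the current actions do not touch. The touched coordinates are redrawn in every epoch, so rewards from earlier epochs say nothing about the current one. Each decision set contains one good action among many decoys. The good action is correlated with both the fresh coordinates and the persistent vector, in proportions that make its mean reward nearly the same in all epochs. The rewards therefore barely drift, yet a learner that cannot store decision sets must start over in every epoch.

It matters that the catalog is unknown. If the budget is given in a known norm, such as the Euclidean norm, polynomial memory suffices for $d^{2/3}$ (Remark 3). We do not claim a $d^{5/6}$ lower bound in terms of $P_T$. Our results show that a polynomial improvement on the reduction must use either prior knowledge of the geometry or superpolynomial memory.

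**Related work and positioning.** Du et al. (2020) and Lattimore et al. (2020) show that misspecification can be amplified by $\sqrt d$. Their rewards are not linear on the decision set, so their examples cannot arise from drift. When rewards are linear in each round, EXP4 (Auer et al. 2002) with linear reward estimates, as in Liu et al. (2023), avoids amplification. We therefore regard the unlimited-memory end of our curve as known. Earlier memory lower bounds concern, for example, streaming linear prediction (Dagan et al. 2019) and streams of arms (Agarwal et al. 2022). In our model the played actions and their rewards are stored for free.

The device of hiding a whitened posterior error among Gaussian decoys appears in Jin (2026), for stationary problems. We combine it with the persistent vector and with the classical index argument from one-way communication (see Kremer et al. 1999).

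Our algorithm uses the sampling rule of Foster et al. (2020) and the tensor method of Barvinok (2014). Its set-valued experts follow Appel and Kosoy (2025), and its randomized forecast follows the minimax proof of calibration (Hart 2022). Amortila et al. (2024) remove misspecification amplification in offline regression.

**Organization.** Section 2 defines the model. Section 3 proves the lower bounds and Section 4 the matching upper bounds. Section 5 concludes, and the appendices contain auxiliary results.

## 2. Problem Setting

Let $T\ge d\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For a compact set $\mathcal C$, write $\|w\|_{\mathcal C}=\max_{a\in\mathcal C}|\langle a,w\rangle|$. For a matrix $H\succeq0$, write $\langle w,w'\rangle_H=w^\top Hw'$ and $\|w\|_H^2=\langle w,w\rangle_H$. The letters $c,C,C_0,C_1$ denote positive universal constants, which we do not optimize.

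**Assumption 1 (Oblivious path, non-anticipating sets).** A compact catalog $\mathcal A\subseteq\mathbb B$ and a path $\theta_1,\dots,\theta_T\in\mathbb B$ are fixed in advance and unknown to the learner. The nonempty compact set $\mathcal A_t\subseteq\mathcal A$ is generated by a randomized rule from the interaction before round $t$.

**Assumption 2 (Noise).** The reward is $r_t=\langle a_t,\theta_t\rangle+\xi_t$. Given everything that precedes it, $\xi_t$ is centered and $1$-sub-Gaussian.

*Dynamic regret.* We write
$$
\operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta_t\rangle .
$$

*Memory.* Let $h_t=(a_s,r_s)_{s\le t}$.

**Definition 1.** An *$M$-bit policy* has a private random seed $\omega$ of unlimited length and a state $z_t\in\{0,1\}^M$, with $z_0=0$. For arbitrary measurable maps $\pi_t$ and $\psi_t$,
$$
a_t=\pi_t(\omega,h_{t-1},z_{t-1},\mathcal A_t)\in\mathcal A_t,\qquad z_t=\psi_t(\omega,h_t,z_{t-1},\mathcal A_t).
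$$

Every algorithm that stores at most $M$ bits between rounds is of this form. LinUCB, linear Thompson sampling and Algorithm 1 of Hu et al. are $0$-bit policies, because their internal states can be recomputed from $\omega$ and $h_{t-1}$.

*Block notation.* An instance is *$(m,\varepsilon)$-approximable* if there is a fixed sequence $\vartheta_1,\dots,\vartheta_T\in\mathbb B$ with at most $m$ constant pieces such that $\|\theta_t-\vartheta_t\|_{\mathcal A_t}\le\varepsilon$ almost surely for all $t$. The case $m=1$ is the block assumption of Hu et al. (their Assumption 4).

Let $\mathfrak R^{\rm mis}_M(\varepsilon)$ be the minimax regret of $M$-bit policies over $(1,\varepsilon)$-approximable instances. Let $\mathfrak R^{\rm var}_M(V)$ be their minimax regret over instances with $V_T\le V$. Policies know $d$, $T$, and the relevant budget $\varepsilon$ or $V$.

## 3. Memory-Limited Policies with Adaptive Non-Anticipating Decision Sets

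*Idea of the construction.* Learning a fresh $d$-dimensional parameter to accuracy $\Delta$ takes about $d^2/\Delta^2$ rounds. The usual lower bound spends $\Delta$ units of variation to force the learner to do this again. We force it with only $O(\Delta/\kappa_M)$ units.

**Lemma 1.** *Let $n\in[T]$ and $0<\Delta\le\frac1{21}\min\{1,d/\sqrt n\}$. For every $M$-bit policy there is an instance with finite decision sets and standard Gaussian noise such that:*

1. *the path is constant on consecutive epochs of length $n$, the last of which may be shorter;*
2. *$\|\theta_s-\theta_t\|_{\mathcal A}\le C_0\Delta/\kappa_M$ for all $s,t$;*
3. *$\operatorname{Reg}_T\ge T\Delta/2$.*

*If $n=1$, the decision sets are oblivious.*

**Proof.** Set
$$
R=32T(M+1),\qquad K=R^3,\qquad \ell=5\ln R\le35\ln(M+T).
$$
If $\ell>10^{-6}d$, then $\kappa_M$ is bounded by a constant and a standard construction applies; see Appendix B. Assume $\ell\le10^{-6}d$, and put
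$$
k=\lfloor d/2\rfloor\ge d/3,\qquad m=\lceil T/n\rceil,\qquad \lambda=3\Delta/k .
$$
Fix the seed $\omega$. All probability bounds below are uniform in $\omega$.

*Step 1: the path.* Choose sets $S_1,\dots,S_m\subseteq[d]$, each containing exactly one element of every pair $\{1,2\},\dots,\{2k-1,2k\}$ and nothing else, such that
$$
\big||S_j\setminus S_i|-k/2\big|\le\sqrt{k\ell}\qquad(i\ne j).\tag{1}
$$
Such sets exist. For uniformly random choices, Hoeffding's inequality bounds the probability that (1) fails for some pair by $T^2e^{-2\ell}<1$.

Let $U_j:\mathbb R^k\to\mathbb R^d$ be the isometry onto the coordinates in $S_j$, and let $\Pi_j=U_jU_j^\top$. Draw independent vectors $u\sim N(0,I_d)$ and $g_1,\dots,g_m\sim N(0,I_k)$, and write $Y=(u,g_1,\dots,g_m)$. The parameter in epoch $j$ is
$$
\theta^{(j)}=2\lambda\sqrt k\,y_j,\qquad y_j=U_jg_j+(I-\Pi_j)u .
$$
In epoch $j$, a vector $x\in\mathbb R^k$ represents the action $U_jx/(2\sqrt k)$. Its mean reward under $\theta^{(i)}$ is $\lambda\langle x,U_j^\top y_i\rangle$. For $i=j$ this equals $\lambda\langle x,g_j\rangle$, which does not involve $u$.

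*Step 2: the decision sets.* Let $x_s$ represent the action played in round $s$. For $t$ in epoch $j$, with sums over the earlier rounds of that epoch, define
$$
\Lambda_t=I_k+\lambda^2\sum_sx_sx_s^\top,\qquad \hat g_t=\lambda\Lambda_t^{-1}\sum_sx_sr_s,
$$
$$
\tau_t=\operatorname{tr}\Lambda_t^{-1/2},\qquad b_t=(\tau_t^{-2}+4k^{-2})^{-1/2}.
$$
The *planted vector* is
$$
v_t=\frac{b_t}{\tau_t}\,\Lambda_t^{1/2}(g_j-\hat g_t)+\frac{2b_t}{k}\,U_j^\top u .\tag{2}
$$
It is a function of $(Y,h_{t-1})$. The squares of its two scalar coefficients sum to one.

We compare two experiments, both with standard Gaussian reward noise.

- Under $\mathbb Q$, each round offers a list of $K$ fresh independent $N(0,I_k)$ vectors, called *decoys*.
- Under $\mathbb P$, a uniformly random entry of that list is replaced by $v_t$.

We ignore norm constraints until Step 5, extending the policy arbitrarily to sets outside $\mathbb B$.

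Under $\mathbb Q$, the lists are independent of $Y$. Given the past lists, the past actions and states are functions of the past rewards. The likelihood of $Y$ is therefore proportional to $\prod_{s<t}\exp(-(r_s-\langle a_s,\theta_s\rangle)^2/2)$, which depends on the past only through $h_{t-1}$.

Hence, under $\mathbb Q$ and given $\mathcal F_{t-1}:=\sigma(h_{t-1},z_{t-1})$, the vectors $u,g_1,\dots,g_m$ are independent Gaussians with covariances at most $I$. Moreover, $u\sim N(0,I_d)$ and $g_j\sim N(\hat g_t,\Lambda_t^{-1})$. By (2),
$$
v_t\mid\mathcal F_{t-1}\sim N(0,I_k)\quad\text{under }\mathbb Q.\tag{3}
$$

*Step 3: mean rewards barely change across epochs.* Call a vector $x$ of epoch $j$ *$b$-regular* if
$$
\|x\|_2^2\le4k\quad\text{and}\quad|\langle x,U_j^\top y_i\rangle-b|\le12\sqrt{k\ell}\ \text{ for every }i\in[m].
$$
In both experiments a decoy is independent of $U_j^\top y_i\sim N(0,I_k)$. By Lemma 4, it fails to be $0$-regular with probability at most $7Te^{-\ell}$.

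For the planted vector, the posterior in Step 2 gives
$$
\mathbb E_{\mathbb Q}\big[\langle v_t,U_j^\top y_i\rangle\mid\mathcal F_{t-1}\big]=
\begin{cases}
(b_t/\tau_t)\operatorname{tr}\Lambda_t^{-1/2}=b_t,& i=j,\\[2pt]
(2b_t/k)\operatorname{tr}\big(\Pi_j(I-\Pi_i)\big)=(2b_t/k)\,|S_j\setminus S_i|,& i\ne j.
\end{cases}
$$
By (1), the second value is within $\sqrt{k\ell}$ of $b_t$.

Given $\mathcal F_{t-1}$, the pair $(v_t,U_j^\top y_i)$ is jointly Gaussian, and the second vector has covariance at most $I_k$. By Lemma 4(a), its conditional mean has squared norm at most $4k$ except with probability $e^{-\ell}$. Lemma 4 and (3) now show that, under $\mathbb Q$, the vector $v_t$ fails to be $b_t$-regular with probability at most $8Te^{-\ell}$.

Finally, each $y_j$ has $\|y_j\|_2^2\le4d$ except with probability $e^{-\ell}$. Summed over all decoys, rounds and epochs, these failure probabilities are at most
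$$
16T^2Ke^{-\ell}=16T^2/R^2\le1/64.\tag{4}
$$

*Step 4: the policy does not notice the planted vectors.* In both experiments, $(Y,h_t,z_t)$ is a Markov chain. Denote its laws by $\mathbb P_t,\mathbb Q_t$ and its transition kernels by $\mathsf P_t,\mathsf Q_t$. Replacing the kernels one at a time and using data processing gives
$$
\operatorname{TV}(\mathbb P_T,\mathbb Q_T)\le\sum_{t=1}^T\operatorname{TV}(\mathbb Q_{t-1}\mathsf P_t,\ \mathbb Q_{t-1}\mathsf Q_t).\tag{5}
$$

To bound the $t$-th term, condition on $\mathcal F_{t-1}$. For a fixed real $r$, let $O_r$ consist of the chosen index, the chosen entry $x_t$, and the state that the policy would write after receiving reward $r$. This is a function of the current list.

Let $\nu_r$ and $\nu_r'$ be the laws of $(Y,O_r)$ without and with planting in round $t$. In both cases $Y$ and $O_r$ are conditionally independent given $v_t$. By (3) and Lemma 3,
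$$
\operatorname{TV}(\nu_r,\nu_r')\le\frac1K+\sqrt{\frac{M\ln2+\ln K}{2K}}\le\frac2R .
$$

Let $\varphi$ be the standard normal density, and put $\mu=\lambda\langle x_t,g_j\rangle$. The two laws of $(r_t,Y,O_{r_t})$ are $\varphi(r-\mu)\,d\nu_r\,dr$ and $\varphi(r-\mu)\,d\nu_r'\,dr$. On any event contained in $\{|\mu|\le1\}$, they differ by at most
$$
\frac2R\int\sup_{|\mu|\le1}\varphi(r-\mu)\,dr=\frac2R\Big(1+\frac{2}{\sqrt{2\pi}}\Big)\le\frac4R .
$$
The $t$-th term of (5) is therefore at most $4/R+\mathbb Q(|\mu|>1)$. A $0$-regular decoy has $|\mu|\le1$, so (4) yields
$$
\operatorname{TV}(\mathbb P_T,\mathbb Q_T)\le\tfrac18+\tfrac1{64}.\tag{6}
$$

*Step 5: the instance and its regret.* Let $\mathcal G$ be the event that every $\|y_j\|_2^2\le4d$, every played vector $x_t$ is $0$-regular, and every $v_t$ is $b_t$-regular. This event is determined by $(Y,h_T)$, and $\mathbb Q(\mathcal G)\ge63/64$ by (4). Let $\mathcal G'$ be the event that all decoys are $0$-regular. By (4) and (6),
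$$
\mathbb P(\mathcal G\cap\mathcal G')\ge1-\tfrac18-\tfrac3{64}>\tfrac34 .
$$

On this event, $\operatorname{tr}\Lambda_t\le k+4kn\lambda^2\le2k$. Jensen's inequality gives $\tau_t\ge k/\sqrt2$, and so $b_t\ge k/\sqrt6$. In every round the planted action then beats the played action by at least
$$
\lambda\big(k/\sqrt6-24\sqrt{k\ell}\big)\ge\lambda k/3=\Delta .
$$
Also $\|\theta^{(j)}\|_2\le12\Delta\sqrt{d/k}\le1$.

We now define a valid instance for each value of $Y$. If some $\theta^{(j)}\notin\mathbb B$, use the zero path and the catalog $\{0\}$. Otherwise use the path above and the catalog
$$
\mathcal A=\big\{a\in\mathbb B:\ |\langle a,\theta^{(i)}-\theta^{(i')}\rangle|\le24\lambda\sqrt{k\ell}\ \text{ for all }i,i'\big\}.
$$
Generate the decision sets as under $\mathbb P$, but replace any action outside $\mathcal A$ by $0$.

The path and the catalog depend only on $Y$, so Assumption 1 and property 1 hold. Property 2 holds because $24\lambda\sqrt{k\ell}=72\Delta\sqrt{\ell/k}$ and $\kappa_M^2\le36d/\ell$.

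Regular vectors represent actions in $\mathcal A$. Hence, with the same random draws, this instance coincides with the planted experiment on $\mathcal G\cap\mathcal G'$. Regret is nonnegative elsewhere. Averaging over $\omega$ and $Y$ gives regret at least $3T\Delta/4$, so some value of $Y$ has property 3.

If $n=1$, then $\Lambda_t=I_k$ and $\hat g_t=0$. The decision sets then do not depend on the interaction. ∎

**Remark 1 (Why memory helps).** In this construction, planted actions from different epochs are correlated through $u$, whereas decoys are nearly orthogonal. A learner holding two complete lists can find the correlated pair, as in the light bulb problem of Valiant (1988). Step 4 shows that a short summary of the earlier lists does not help.

Choosing the epoch length in Lemma 1 gives both lower bounds.

**Theorem 1.** *For all $M\ge0$ and $\varepsilon,V\ge0$,*
$$
\mathfrak R^{\rm mis}_M(\varepsilon)\ge c\min\big\{T,\ d\sqrt T+\kappa_MT\varepsilon\big\},
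$$
$$
\mathfrak R^{\rm var}_M(V)\ge c\min\big\{T,\ d\sqrt T+\kappa_M^{1/3}d^{2/3}T^{2/3}V^{1/3}\big\}.
$$
*The bound $c\min\{T,\kappa_MT\varepsilon\}$ holds even for oblivious decision sets.*

**Proof.** Take $n=T$ and $\Delta=\frac1{21}\min\{1,d/\sqrt T\}$ in Lemma 1. The instance is stationary, so it lies in both classes, and its regret is at least $\min\{T,d\sqrt T\}/42$.

For $\varepsilon>0$, take $n=1$ and $\Delta=\min\{1/21,\kappa_M\varepsilon/C_0\}$. The instance is oblivious and is $(1,\varepsilon)$-approximable with comparator $\theta_1$. Its regret is at least $T\Delta/2$.

For $V>0$, choose a constant $c_0\in(0,1/21]$ with $882C_0c_0^3\le1$. Take
$$
\Delta=c_0\min\big\{1,(\kappa_Md^2V/T)^{1/3}\big\},\qquad n=\min\big\{T,\lfloor(d/(21\Delta))^2\rfloor\big\}.
$$
If $n=T$, then $V_T=0$. Otherwise $n\ge d^2/(882\Delta^2)$ and the path changes at most $T/n$ times, so
$$
V_T\le\frac Tn\cdot\frac{C_0\Delta}{\kappa_M}\le\frac{882C_0T\Delta^3}{\kappa_Md^2}\le V .
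$$
Again the regret is at least $T\Delta/2$. In each class, the larger of the two lower bounds is at least half their sum. ∎

**Remark 2 (Bounded rewards).** Hu et al. state their results for rewards in $[0,1]$. Theorem 1 holds in that setting up to logarithmic factors. Put $\chi=\sqrt{2\ln(16T)}$ and $s=1/(2+2\chi)$. Add one coordinate, mapping $a$ to $(a,1)/\sqrt2$ and $\theta$ to $(2s\theta,1)/\sqrt2$. Use as noise $s$ times a standard Gaussian clipped to $[-\chi,\chi]$. Rewards then lie in $[0,1]$, while regret and drift both scale by $s$. Clipping changes any probability by at most $1/8$, which the proof of Lemma 1 tolerates.

## 4. General Linear Bandits with Sketched Decision Sets

*Algorithmic idea.* The policy stores a sketch of each decision set. The sketch tells it, approximately, which parameter changes would have moved no feasible reward by more than $\varepsilon$. Each expert may adjust its prediction by such a change before it is scored. Misspecification then disappears from the estimation error, and it enters the regret only through the distortion of the sketch.

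Let $\delta=1/T$, and let $\mathcal N\subseteq\mathbb B$ be a $\delta$-net with $|\mathcal N|\le(3T)^d$. Replacing each $\mathcal A_t$ by a finite $\delta$-net of itself costs at most $1$ in total regret, so we take $\mathcal A_t$ to be finite. The set $\mathcal E$ of *experts* consists of all sequences $e\in\mathcal N^T$ with at most $m$ constant pieces. It satisfies $\ln|\mathcal E|\le m(d+1)\ln(3T)$.

The algorithm has an integer parameter $q\ge0$. Put $\rho_0=\sqrt d$, and $\rho_q=\sqrt{\mathrm e(1+d/q)}$ for $q\ge1$. Set
$$
\eta=\tfrac1{18},\qquad B=18\ln|\mathcal E|+12+2T\varepsilon^2\,\mathbf 1\{q=0\},\qquad\gamma=2\sqrt{dT/B}.
$$
For each *forecast* $f\in\mathcal N$, let $p_{t,f}$ be the distribution on $\mathcal A_t$ given by Lemma 5, and let $H_{t,f}=\mathbb E_{a\sim p_{t,f}}[aa^\top]$.

Expert $e$ responds to $f$ with a vector $\beta_{t,e}(f)\in\mathbb B$. If $q=0$, the response is $e_t$. If $q\ge1$, it is defined from two objects.

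- The *sketch* $\mathcal C_t$ is the subset of $\mathcal A_t$ given by Lemma 6, with its points rounded to $\mathcal N$. For $\|w\|_2\le2$,
$$
\|w\|_{\mathcal C_t}\le\|w\|_{\mathcal A_t}+2\delta,\qquad\|w\|_{\mathcal A_t}\le\rho_q\big(\|w\|_{\mathcal C_t}+2\delta\big).\tag{7}
$$
- The matrix $G_{t,f}$ is obtained by rounding the entries of $H_{t,f}$ to multiples of $\delta/(4d)$ and adding $\delta I/2$. Thus $H_{t,f}\prec G_{t,f}\preceq H_{t,f}+\delta I$.

The response $\beta_{t,e}(f)$ is then the projection of $f$, in the norm $\|\cdot\|_{G_{t,f}}$, onto the convex set
$$
\mathcal K_{t,e}=\{\beta\in\mathbb B:\ \|\beta-e_t\|_{\mathcal C_t}\le\varepsilon+3\delta\}.
$$

**Algorithm 1 (Exponential weights with sketched decision sets).** In each round $t$:

1. From $h_{t-1}$ and the stored records, recompute the probability vector
$$
W_t(e)\propto\exp\Big(-\eta\sum_{s<t}\big(r_s-\langle a_s,\beta_{s,e}(f_s)\rangle\big)^2\Big).
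$$
2. Observe $\mathcal A_t$. For each $f\in\mathcal N$, set $F_t(f)=H_{t,f}\sum_eW_t(e)\,(\beta_{t,e}(f)-f)$.
3. Choose a distribution $\mu_t$ on $\mathcal N$ such that
$$
\mathbb E_{f\sim\mu_t}\langle F_t(f),\theta-f\rangle\le2\delta\quad\text{for all }\theta\in\mathbb B.\tag{8}
$$
4. Draw $f_t\sim\mu_t$ and play $a_t\sim p_{t,f_t}$. If $q\ge1$, store the record $(\mathcal C_t,f_t,G_{t,f_t})$.

Step 3 is feasible by the minimax theorem. The left side of (8) is affine in each of $\mu_t$ and $\theta$. For a fixed $\theta$, the point mass at the nearest net point makes it at most $2\delta$, since $\|F_t(f)\|_2\le2$.

**Lemma 2.** *Algorithm 1 is a $0$-bit policy if $q=0$, and it uses at most $C_1Td^{2q+1}\ln T$ bits if $q\ge1$. On every $(m,\varepsilon)$-approximable instance,*
$$
\operatorname{Reg}_T\le C\big(d\sqrt{mT\ln T}+\rho_qT\varepsilon\big).
$$

**Proof.** If $q=0$, the weights depend only on $h_{t-1}$. If $q\ge1$, the record of round $s$ determines $\beta_{s,e}(f_s)$ for every $e$. A record contains at most $d^{2q}+1$ net points and $d^2$ numbers of $O(\ln T)$ bits each. This proves the memory bound.

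We next bound the estimation error. Write
$$
D_{t,e}=\langle a_t,\beta_{t,e}(f_t)-f_t\rangle,\qquad Z_t=\langle a_t,\theta_t-f_t\rangle .
$$
Both lie in $[-2,2]$. The advantage of expert $e$ over the forecast in square loss is
$$
A_{t,e}=(r_t-\langle a_t,f_t\rangle)^2-(r_t-\langle a_t,\beta_{t,e}(f_t)\rangle)^2=2D_{t,e}(Z_t+\xi_t)-D_{t,e}^2 .
$$
Put $y=2\eta D_{t,e}Z_t$. Then $|y|\le1/2$ and $y^2\le16\eta^2D_{t,e}^2=(\eta-2\eta^2)D_{t,e}^2$. Averaging over the noise gives
$$
\mathbb E_{\xi_t}\exp(\eta A_{t,e})\le\exp\big(y-(\eta-2\eta^2)D_{t,e}^2\big)\le\exp(y-y^2)\le1+y .
$$

Let $\Phi_t=\sum_e\exp(\eta\sum_{s<t}A_{s,e})$, whose normalized summands are the weights $W_t(e)$. Average the last display over $e\sim W_t$, $a_t$ and $f_t$, and apply (8). Given the past and $\mathcal A_t$, the expectation of $\Phi_{t+1}/\Phi_t$ is at most
$$
1+2\eta\,\mathbb E_{f\sim\mu_t}\langle F_t(f),\theta_t-f\rangle\le1+4\eta\delta .
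$$
Hence $\mathbb E\Phi_{T+1}\le|\mathcal E|\exp(4\eta)$.

Let $e^\star$ be the comparator sequence $\vartheta$ rounded to $\mathcal N$, so that $\|\theta_t-e_t^\star\|_{\mathcal A_t}\le\varepsilon+\delta$. Write $\beta_t=\beta_{t,e^\star}(f_t)$, $H_t=H_{t,f_t}$ and $G_t=G_{t,f_t}$. The conditional mean of $A_{t,e^\star}$ after $f_t$ is drawn is
$$
\Gamma_t=2\langle\beta_t-f_t,\theta_t-f_t\rangle_{H_t}-\|\beta_t-f_t\|_{H_t}^2=\|\theta_t-f_t\|_{H_t}^2-\|\theta_t-\beta_t\|_{H_t}^2 .
$$
Jensen's inequality gives
$$
\mathbb E\sum_t\Gamma_t\le18\ln|\mathcal E|+4.\tag{9}
$$

*The case $q=0$.* Here $\|\theta_t-\beta_t\|_{H_t}^2\le(\varepsilon+\delta)^2$, so (9) gives $\mathbb E\sum_t\|\theta_t-f_t\|_{H_t}^2\le B$. Lemma 5 with $\beta=\theta_t$ yields
$$
\operatorname{Reg}_T\le1+dT/\gamma+\gamma B/4=1+\sqrt{dTB},
$$
which is the claimed bound.

*The case $q\ge1$.* By (7), $\theta_t\in\mathcal K_{t,e^\star}$. The projection inequality gives
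$$
\langle\beta_t-f_t,\theta_t-f_t\rangle_{G_t}\ge\|\beta_t-f_t\|_{G_t}^2\ge\|\beta_t-f_t\|_{H_t}^2 .
$$
Replacing $G_t$ by $H_t$ changes the left side by at most $4\delta$. Thus $\Gamma_t\ge\|\beta_t-f_t\|_{H_t}^2-8\delta$, and (9) gives $\mathbb E\sum_t\|\beta_t-f_t\|_{H_t}^2\le B$.

Both $\beta_t$ and $\theta_t$ lie in $\mathcal K_{t,e^\star}$, so (7) also gives $\|\beta_t-\theta_t\|_{\mathcal A_t}\le\rho_q(2\varepsilon+8\delta)$. Apply Lemma 5 with $\beta=\beta_t$, and pay twice this error per round to return to $\theta_t$:
$$
\operatorname{Reg}_T\le1+\sqrt{dTB}+4\rho_qT\varepsilon+16\rho_q .
$$
The last term is $O(\sqrt d)$ and is absorbed. ∎

Taking the largest sketch that fits in memory matches Theorem 1.

**Theorem 2.** *For all $M\ge0$ and $\varepsilon,V\ge0$,*
$$
\mathfrak R^{\rm mis}_M(\varepsilon)\le C\sqrt{\ln T}\,\min\big\{T,\ d\sqrt T+\kappa_MT\varepsilon\big\},
$$
$$
\mathfrak R^{\rm var}_M(V)\le C\sqrt{\ln T}\,\min\big\{T,\ d\sqrt T+\kappa_M^{1/3}d^{2/3}T^{2/3}V^{1/3}\big\}.
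$$

**Proof.** Every policy has regret at most $2T$. Let $q$ be the largest positive integer with $C_1Td^{2q+1}\ln T\le M$, or $q=0$ if there is none. Then $M<C_1Td^{2q+3}\ln T$, so $\ln(M+T)\le C(q+1)\ln T$. Therefore
$$
\rho_q^2\le\mathrm e\Big(1+\frac{2d}{q+1}\Big)\le C\kappa_M^2\ln T .
$$
Lemma 2 now gives regret at most $C\sqrt{\ln T}\,(d\sqrt{mT}+\kappa_MT\varepsilon)$. Taking $m=1$ proves the first bound, and also the second when $V=0$.

For $V>0$ and $\varepsilon>0$, partition the path greedily. A piece that starts at round $\tau$ ends just before the first $t$ with $\|\theta_t-\theta_\tau\|_{\mathcal A}>\varepsilon$. Each new piece uses more than $\varepsilon$ of the variation, so the instance is $(1+\lfloor V/\varepsilon\rfloor,\varepsilon)$-approximable. The choice $\varepsilon=(d^2V/(\kappa_M^2T))^{1/3}$ gives the second bound. ∎

**Remark 3 (Known geometry).** If the catalog $\mathcal A$ is known, take $\mathcal C_t=\mathcal A$, which need not be stored. The greedy comparator above is within $\varepsilon$ of $\theta_t$ in $\|\cdot\|_{\mathcal A}$, so the proof of Lemma 2 applies with $\rho_q$ replaced by $1$. With $O(Td^2\ln T)$ bits, the regret is then $\widetilde O(d\sqrt T+d^{2/3}T^{2/3}V^{1/3})$. The case $\mathcal A=\mathbb B$ covers the Euclidean budget $P_T$.

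## 5. Conclusion

Under a reward-variation budget with an unknown catalog, the misspecification reduction is optimal, up to logarithmic factors, among all policies with polynomial memory. Additional memory lowers the amplification factor from about $\sqrt d$ to about $\sqrt{1+d/\ln M}$, and no policy does better.

Two questions remain. First, the variation lower bound uses adaptive decision sets, although the block lower bound does not. We do not know whether polynomial memory attains $d^{2/3}$ under a reward-variation budget when the decision sets are oblivious. Second, Algorithm 1 performs exponential computation within each round. It is open whether the intermediate rates can be attained in time polynomial in $M$ and $T$.

## Appendix A. Technical Lemmas

**Lemma 3 (One planted entry).** *Let $X_1,\dots,X_K,v$ be independent with common law $\nu$ on $\mathbb R^k$. Let $X'$ be the list $X$ with its $J$-th entry replaced by $v$, where $J$ is independent and uniform on $[K]$. For measurable maps $I$ and $Z$ from lists to $[K]$ and $\{0,1\}^M$, put $O(X)=(I(X),X_{I(X)},Z(X))$. Then*
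$$
\operatorname{TV}\big((v,O(X')),\,(v,O(X))\big)\le\frac1K+\sqrt{\frac{\ln(K2^M)}{2K}} .
$$

**Proof.** Write $O=O(X)$. The pair $(v,O(X'))$ has the same law as $(X_J,O)$. The distance is therefore at most $\frac1K\sum_j\mathbb E\operatorname{TV}(\mathcal L(X_j\mid O),\nu)$.

Let $p(i,x,z)$ be the probability that $I(X)=i$ and $Z(X)=z$, given $X_i=x$. This is the density of $O$ with respect to the product of $\nu$ and two counting measures, which has total mass $K2^M$. By Jensen's inequality, $\mathbb E\ln(1/p(O))\le\ln(K2^M)$.

Given $O=(i,x,z)$, the other $K-1$ entries have law $\nu^{\otimes(K-1)}$ conditioned on an event of probability $p(O)$. Relative entropy with respect to a product measure is superadditive, so
$$
\sum_{j\ne i}\operatorname{KL}\big(\mathcal L(X_j\mid O)\,\|\,\nu\big)\le\ln(1/p(O)).
$$
Bound the distance for $j=i$ by $1$. For the other terms, apply Pinsker's inequality, Cauchy–Schwarz and Jensen's inequality. ∎

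**Lemma 4 (Gaussian estimates).** *Let $X\sim N(0,I_k)$ and $0<\ell\le k/2$.*

*(a) For every $\sigma$-field $\mathcal F$, we have $\Pr(\|\mathbb E[X\mid\mathcal F]\|_2^2>4k)\le e^{-\ell}$. In particular, this bound holds for $X$ itself.*

*(b) If $(X,X')$ is jointly Gaussian, $\operatorname{Cov}(X')\preceq I_k$ and $\|\mathbb EX'\|_2^2\le4k$, then*
$$
\Pr\big(|\langle X,X'\rangle-\mathbb E\langle X,X'\rangle|>11\sqrt{k\ell}\big)\le6e^{-\ell}.
$$

**Proof.** For (a), conditional Jensen gives $\mathbb E\exp(\|\mathbb E[X\mid\mathcal F]\|_2^2/4)\le2^{k/2}$. Markov's inequality bounds the probability by $2^{k/2}e^{-k}\le e^{-k/2}$.

For (b), let $X_\pm=(X\pm(X'-\mathbb EX'))/2$. These are centered Gaussian vectors with covariance at most $I_k$, and
$$
\langle X,X'\rangle=\|X_+\|_2^2-\|X_-\|_2^2+\langle X,\mathbb EX'\rangle .
$$
By Lemma 1 of Laurent and Massart (2000), each squared norm is within $2\sqrt{k\ell}+2\ell\le4\sqrt{k\ell}$ of its mean except with probability $2e^{-\ell}$. The last term is at most $\sqrt{8k\ell}$ in absolute value except with probability $2e^{-\ell}$. ∎

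**Lemma 5 (Foster et al. 2020; Lemma 4 of Hu et al. 2026, stated for rewards).** *For every finite nonempty $\mathcal C\subset\mathbb R^d$, $f\in\mathbb R^d$ and $\gamma>0$, there is a distribution $p$ on $\mathcal C$, with mean $\bar a$ and second-moment matrix $H$, such that*
$$
\langle a-\bar a,\beta\rangle\le\frac d\gamma+\frac\gamma4\|\beta-f\|_H^2\qquad\text{for all }a\in\mathcal C,\ \beta\in\mathbb R^d.
$$

**Lemma 6 (Sketching a seminorm; after Barvinok 2014).** *For every integer $q\ge1$, every finite nonempty $\mathcal D\subset\mathbb R^d$ has a subset $\mathcal C$ with $|\mathcal C|\le d^{2q}$ such that $\|w\|_{\mathcal D}\le\rho_q\|w\|_{\mathcal C}$ for all $w$.*

**Proof.** We may assume $\mathcal D\ne\{0\}$. The tensors $a^{\otimes q}$, $a\in\mathcal D$, span a space of dimension
$$
D\le\binom{d+q-1}{q}\le\min\{d^q,\rho_q^{2q}\}.
$$
The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári 2020, Theorem 21.1) gives a distribution $\mu$ on at most $D(D+1)/2\le d^{2q}$ points of $\mathcal D$ such that
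$$
\langle a^{\otimes q},\Psi\rangle^2\le D\,\mathbb E_{a'\sim\mu}\langle(a')^{\otimes q},\Psi\rangle^2
$$
for all $a\in\mathcal D$ and all tensors $\Psi$. Let $\mathcal C$ be the support of $\mu$ and take $\Psi=w^{\otimes q}$. Then $\|w\|_{\mathcal D}^{2q}\le D\|w\|_{\mathcal C}^{2q}$. ∎

## Appendix B. Proof of Lemma 1 When $\ell>10^{-6}d$

This is the standard hypercube argument. In this case $\kappa_M^2\le1+35d/\ell$, so $\kappa_M\le6000$. Let $\mathcal A_t=\mathcal A=\{\pm d^{-1/2}\}^d$, and draw the epoch parameters independently and uniformly from $\{\pm2\Delta/\sqrt d\}^d$. They lie in $\mathbb B$ and satisfy $\|\theta_s-\theta_t\|_{\mathcal A}\le4\Delta$. Hence properties 1 and 2 hold with $C_0=24000$.

Flipping one sign of one epoch parameter changes the mean reward by $4\Delta/d$ in at most $n$ rounds. The two laws of the interaction therefore have relative entropy at most $8n\Delta^2/d^2\le8/441$, and total variation distance below $1/10$.

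In every round, each coordinate of $a_t$ thus has the wrong sign with probability at least $0.45$. Each wrong sign costs $4\Delta/d$, so the regret averaged over paths is at least $1.8\,T\Delta$. Some path therefore has property 3. ∎
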